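# A polynomial inverse theorem for bosonic Gaussianity testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two pure states leave a beam splitter unentangled only if they are Gaussian. We determine what survives of this characterization when the output is far from a product state. Suppose that the inputs are pure, the transmissivity is fixed in $(0,1)$, and one output has purity at least $\gamma\le1/2$. We prove that each input has overlap $\gamma^{O(1)}$ with a state that, up to a Gaussian unitary, has $O(\log(1/\gamma))$ photons outside $O(\log(1/\gamma))$ modes. The constants do not depend on the number of modes, no energy bound is needed, and both logarithms are optimal. For $n$ modes and mean energy at most $E$ per mode, we deduce an overlap $\gamma^{O(\log(2nE/\gamma))}$ with a Gaussian state. This gives a tolerant four-copy test at small overlap. The logarithmic dependence of the exponent on $n$ and on $E$ is necessary for this test.

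## I. INTRODUCTION

A property test can be analyzed in two regimes. In the first, it accepts with high probability, and one shows that the input is close to having the property. In the second, it accepts only slightly more often than chance, and one asks what structure is responsible. An answer to the second question is called an *inverse theorem*.

For stabilizer states both regimes are understood. A bias $\gamma$ in the standard test implies overlap $\gamma^{O(1)}$ with a stabilizer state [1]. The proofs rest on the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [2].

For bosonic systems, Girardi et al. [3] built Gaussianity tests from the quantum Kac–Bernstein theorem, which characterizes Gaussian states by their behavior at a beam splitter [4,5]. Related measures of non-Gaussianity appear in [6]. Three recent works [7–9] prove that symmetry-based tests are robust uniformly in the number of modes and the energy. Their guarantees concern acceptance probabilities above a fixed threshold, that is, the first regime. Agnostic tomography [10] applies to states far from Gaussian, but learning a state takes a number of copies that grows with the system.

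Girardi et al. asked whether the small-overlap theory of stabilizer states has a continuous-variable counterpart. In this work we prove a polynomial inverse theorem for their beam-splitter test. The class of structured states turns out to be necessarily larger than the Gaussian one.

### A. Summary of results

**Inverse theorem:** For pure inputs and a fixed beam splitter, output purity $\gamma$ forces polynomial overlap with a state whose non-Gaussianity consists of $O(\log(1/\gamma))$ arbitrary modes and $O(\log(1/\gamma))$ further photons (Theorem 1).

**Gaussian overlap:** Under a mean energy bound, the purity determines the largest Gaussian overlap up to a logarithmic factor in the exponent (Theorem 2).

**Optimality:** Neither the arbitrary modes nor the extra photons can be dispensed with, even if one allows any fixed amount of the other (Proposition 3). In particular, the literal analogue of the stabilizer theorem is false.

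Section II fixes notation, and Sections III and IV state the results. The proofs are in the appendices.

## II. PRELIMINARIES

We use the conventions of [3]. The Hilbert space of $n$ modes is $\mathcal H_n=L^2(\mathbb R^n)$, the total photon number is $\hat N$, and the energy is $\hat E=\hat N+n/2$. The set of pure Gaussian states is $\mathcal G$, and
$$F_{\mathcal G}(\psi)=\sup_{\phi\in\mathcal G}|\langle\phi|\psi\rangle| .$$

Fix $\theta\in(0,\pi/2)$, and put $c=\cos\theta$ and $s=\sin\theta$. The beam splitter $U_\theta$ rotates two copies of phase space into each other by the angle $\theta$. For pure states $\psi,\psi'$ we define
$$\sigma=\operatorname{Tr}_2\big[U_\theta(\psi\otimes\psi')U_\theta^\dagger\big],\qquad P_\theta(\psi,\psi')=\operatorname{Tr}\sigma^2 .$$
Test 3 of [3] is a swap test on two copies of $\sigma$, with $\psi'=\psi$ and $\theta=\pi/4$. It uses four copies of $\psi$ and accepts with probability $\frac12(1+P_{\pi/4}(\psi,\psi))$.

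Let $\mathcal G_{r,m}$ be the set of states $G|\phi\rangle$, where $G$ is a Gaussian unitary and $\phi$ has at most $m$ photons in total in the modes $r+1,\dots,n$. Then $\mathcal G_{0,0}=\mathcal G$. The states in $\mathcal G_{r,0}$ are those of symplectic rank at most $r$ [11], and the states in $\mathcal G_{0,m}$ are those of stellar rank at most $m$ [12].

Throughout, $C$ denotes a constant that depends only on $\theta$ and may change from line to line. We write $a\lesssim b$ for $a\le Cb$.

## III. THE INVERSE THEOREM

**Theorem 1** (see Appendix C). *Let $\psi,\psi'$ be pure states on $n$ modes with $P_\theta(\psi,\psi')\ge\gamma$, where $0<\gamma\le1/2$. Then there are $r,m\le C\log(1/\gamma)$ and $\phi\in\mathcal G_{r,m}$ such that*
$$|\langle\phi|\psi\rangle|\ge\gamma^{C}.$$

The statement has content as long as $r<n$, hence for purities down to $e^{-\Omega(n)}$. It also covers the two-copy Hadamard test of [3], because $P_\theta(\psi,\psi)\ge|\langle\psi^{\otimes2}|U_\theta|\psi^{\otimes2}\rangle|^4$. The bound on $r$ parallels the weak polynomial Freiman–Ruzsa theorem, which finds a large subset of logarithmic dimension in any set of lattice points with small doubling [2,13]. Our proof does not use that theorem.

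The proof has three steps.

1. From the characteristic functions we extract random vectors $X,Y$ with mutual information $O(\log(1/\gamma))$, both before and after a rotation. As in [2], we choose them to minimize an entropic functional.
2. We observe $X$ through Gaussian noise whose covariance is chosen adaptively. This locates a coarsest and a finest Gaussian scale of $X$, and the two scales nearly agree.
3. Positivity of the quantum state constrains the two scales in opposite directions. Together these constraints force all but a few modes close to the vacuum.

Step 2 builds on the use of posterior covariances by Eldan and Mikulincer [14], and on the Hermite-expansion argument from the entropic central limit theorem [15]. Lemma 5 is in the spirit of the mixture decompositions of Eldan, Lehec and Shenfeld [16]. Lemma 9 starts from Carlen's proof of the norm inequalities for coherent-state transforms [17]. Two scales are needed because of smoothed lattices, which obstruct comparison with a single Gaussian [18].

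## IV. TESTING GAUSSIAN OVERLAP

**Theorem 2** (see Appendix D). *Let $\psi$ be a pure $n$-mode state with $\operatorname{Tr}[\hat E\psi]\le nE$. Then $P_\theta(\psi,\psi)\ge F_{\mathcal G}(\psi)^8$. Conversely, if $P_\theta(\psi,\psi)\ge\gamma$ with $0<\gamma\le1/2$, then*
$$F_{\mathcal G}(\psi)\ge\gamma^{\,C\log(2nE/\gamma)}.$$

Suppose that $\varepsilon_B\le1/2$ and $\varepsilon_A<\varepsilon_B^{C\log(2nE/\varepsilon_B)}$. For states as in Theorem 2, the purity is at least $\varepsilon_B^8$ when $F_{\mathcal G}\ge\varepsilon_B$, and less than $\varepsilon_B^8/2$ when $F_{\mathcal G}\le\varepsilon_A$. Thus $O(\varepsilon_B^{-16}\log(1/\delta))$ rounds of Test 3 distinguish the two cases with failure probability $\delta$.

**Proposition 3** (see Appendix D). *Fix an integer $k\ge3$.*

1. *For fixed $r$ and $m<k$, there are $k$-photon states $\psi_n$ on $n$ modes with $P_{\pi/4}(\psi_n,\psi_n)\ge16^{-k}$, whose squared overlap with every state in $\mathcal G_{r,m}$ is $O_{k,r}(n^{\max(m,2)-k})$.*
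2. *For large $q$, there are $k$-mode states $\psi_q$ with energy $O(q^2)$ per mode, $P_{\pi/4}(\psi_q,\psi_q)\ge e^{-Ck}$ and $F_{\mathcal G}(\psi_q)^2\le(C/q)^k$. For every fixed $m$, their largest overlap with $\mathcal G_{k-1,m}$ tends to zero as $q\to\infty$.*

Taking $k$ proportional to $\log(1/\gamma)$ shows that the bounds on $m$ and $r$ in Theorem 1 have the optimal order. The same examples show that the exponent in Theorem 2 must grow like $\log n$ and like $\log E$.

## V. CONCLUSION AND FUTURE DIRECTIONS

A small bias in the beam-splitter test has two possible sources besides Gaussianity: a few highly non-Gaussian modes, and a few photons spread over many modes. Theorem 1 shows that for pure inputs there are no others, up to polynomial losses.

We have not described the state on the $r$ exceptional modes, where the examples suggest a lattice structure. It would also be interesting to know whether a random transmissivity removes the energy from Theorem 2, and whether the Gaussian unitary in Theorem 1 can be found efficiently.

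## APPENDIX A: NOTATION AND STANDARD FACTS

We write $h$, $I$ and $D(\cdot\|\cdot)$ for differential entropy, mutual information and relative entropy, and $J$ for the trace of the Fisher information matrix. We put
$$|x|_K^2=x^\intercal Kx,\qquad h_G(\Sigma)=\tfrac12\log\det(2\pi e\Sigma).$$

Let $X\in\mathbb R^d$ be square-integrable, and let $Y$ be side information. An *observation at precision* $K\succ0$ is $W_K=X+\mathcal N(0,K^{-1})$, with independent noise. Precisions of independent observations add. Define
$$p(K)=I(X;W_K|Y),\qquad A(K)=\mathbb E\operatorname{Cov}(X|W_K,Y).$$

**I–MMSE formula** [19]. The function $A$ is continuous and decreasing, $p(K)\to0$ as $K\to0$, and
$$dp=\tfrac12\operatorname{Tr}[A\,dK].\tag{1}$$

**Linear updates.** Suppose $A(K)\succ0$, and let $W'$ be a further observation at precision $K'$. For a vector $v$, minimizing over vectors $w$ and functions $\Phi(W_K,Y)$ gives
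$$\min\mathbb E\big(v\cdot X-\Phi-w\cdot W'\big)^2=\min_w\big(|v-w|^2_{A(K)}+|w|^2_{K'^{-1}}\big)=v^\intercal\big(A(K)^{-1}+K'\big)^{-1}v.\tag{2}$$
In particular, $A(K+K')\preceq(A(K)^{-1}+K')^{-1}$. Since Gaussians maximize entropy at fixed covariance, we always have
$$p(K+K')-p(K)\le\tfrac12\log\det\big(\mathbb 1+K'A(K)\big).\tag{3}$$

**Entropy inequalities** [20]. For every $u>0$, the logarithmic Sobolev inequality states that
$$h(X)\ge\tfrac d2\log(2\pi eu)-\tfrac12\big(uJ(X)-d\big).\tag{4}$$
For independent $V,V'$, the entropy power inequality states that
$$h\big(\sqrt\lambda V+\sqrt{1-\lambda}V'\big)\ge\lambda h(V)+(1-\lambda)h(V').$$
Apply it given $Y$, with $\lambda=3/4$, to $W_{\mathbb 1}=W_{2\cdot\mathbb 1}+\mathcal N(0,\mathbb 1/2)$. This gives
$$4e(1)\ge3e(2),\qquad e(t):=p(t\mathbb 1)-\tfrac d2\log(1+t).\tag{5}$$
The mean Fisher information of $W_{\mathbb 1}$ given $Y$ is $d-\operatorname{Tr}A(\mathbb 1)$. Without side information, the van Trees inequality gives $\operatorname{Tr}A(t\mathbb 1)\ge d^2/(J(X)+td)$. For $g\ge0$, Jensen's inequality gives
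$$\log\int g\ge h(X)+\mathbb E\log g(X).\tag{6}$$

**Phase space** [3,21]. Let $D_x$ be the displacement operators, $\chi_\rho(x)=\operatorname{Tr}[\rho D_x]$, and $d\bar x=dx/(2\pi)^n$. The vacuum has $\chi(x)=e^{-|x|^2/4}$, and $\operatorname{Tr}[\rho\rho']=\int\overline{\chi_\rho}\,\chi_{\rho'}\,d\bar x$. The joint output of the beam splitter has characteristic function $\chi_\psi(cx+sy)\chi_{\psi'}(-sx+cy)$. Hence
$$|\chi_\sigma(x)|=|\chi_\psi(cx)|\,|\chi_{\psi'}(sx)|.$$

By Williamson's theorem, the number of symplectic eigenvalues of $K\succ0$ below $t$ equals the number of negative eigenvalues of $K+it\Omega$. Consequently, ordered symplectic eigenvalues are monotone in $K$, and a perturbation of rank $j$ changes their counting function by at most $j$.

## APPENDIX B: A CLASSICAL INVERSE THEOREM

For a pair $(X,Y)$ in $\mathbb R^d\times\mathbb R^d$, write
$$X_1=X,\qquad X_2=Y,\qquad X_3=cX+sY,\qquad X_4=-sX+cY.$$

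**Theorem 4.** *Let $(X,Y)$ be square-integrable with $h(X)$ finite, and let $L>0$. Suppose that*
$$I(X_1;X_2)+I(X_3;X_4)\le L,\tag{7}$$
*and that all square-integrable real functions $u_i$ satisfy*
$$\operatorname{Var}u_1(X_1)\le\sum_{i=2}^4\mathbb E\big(u_1(X_1)-u_i(X_i)\big)^2.\tag{8}$$
*Then there are matrices $0\prec K_-\preceq K_+$ and random vectors $M_\pm$ such that*
$$\operatorname{Tr}[\mathbb 1-K_+^{-1}K_-]\le CL,\qquad\mathbb E|X-M_\pm|^2_{K_\pm}\le d+CL,$$
$$I(X;M_-)\le CL,\qquad h(X|M_+)\ge h_G(K_+^{-1})-CL.$$

For a smoothed lattice, $K_-^{-1}$ describes the envelope and $K_+^{-1}$ a single peak.

### 1. Finding a center

In this subsection, write $p(t)=p(t\mathbb 1)$ and $a(t)=\operatorname{Tr}A(t\mathbb 1)$.

**Lemma 5.** *Suppose that $p(1)\le\frac d2\log2+\ell$, and that $a(t)\ge\frac d{1+t}-\ell$ for $t\in[1,2]$. Then there is a random vector $M$ with $I(X;M|Y)\lesssim\ell$ and $\mathbb E|X-M|^2\le d+C\ell$.*

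*Proof.* Let $W,W^*$ be independent observations at precision $\mathbb 1$. Put $\hat X=\mathbb E[X|W,Y]$ and $\hat X^*=\mathbb E[X|W^*,Y]$. Applying (4) to $W$ given $Y$, with $u=2$, yields $p(1)\ge\frac d2\log2+a(1)-\frac d2$. Thus $a(1)\le\frac d2+\ell$.

The estimators $(2\hat X+W^*)/3$ and $(2\hat X^*+W)/3$ both have mean squared error
$$\tfrac19\big(4a(1)+d\big)\le a(2)+2\ell.$$
Each is therefore within squared $L^2$ distance $2\ell$ of $\mathbb E[X|W,W^*,Y]$. Their difference is $(\beta-\beta^*)/3$, where $\beta=2\hat X-W$ and $\beta^*=2\hat X^*-W^*$ are i.i.d. given $(X,Y)$. Hence $b=\mathbb E[\beta|X,Y]$ satisfies $\mathbb E|\beta-b|^2\lesssim\ell$.

Let $V=b+\mathcal N(0,\mathbb 1)$, and use primes for quantities with side information $(Y,V)$. The chain rule gives
$$e(t)=I(X;V|Y)+e'(t)-j_t,\qquad j_t=I(X;V|W_{t\mathbb 1},Y).$$
Here $0\le j_2\le j_1\le\frac12\mathbb E|b-\beta|^2\lesssim\ell$. By hypothesis and (1), $e(1)\le\ell$ and $e(2)-e(1)\ge-\ell/2$. Applying (5) to $e'$, we obtain
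$$I(X;V|Y)\le4e(1)-3e(2)+4j_1\lesssim\ell.$$

We also have $e'(2)-e'(1)\ge-C\ell$. On the other hand, (3) and concavity of the logarithm give $e'(2)-e'(1)\le\frac13(a'(1)-\frac d2)$. So $\hat X'=\mathbb E[X|W,Y,V]$ satisfies
$$\mathbb E|\hat X'-\hat X|^2=a(1)-a'(1)\lesssim\ell.$$

Set $M=\mathbb E[b|V,Y]$. Then $I(X;M|Y)\lesssim\ell$. Applying (1) to $b$ gives $\mathbb E|b-M|^2\le2I(b;V|Y)\lesssim\ell$. The estimator
$$\tfrac12(W+M)=\hat X+\tfrac12(M-\beta)$$
is a function of $(W,Y,V)$ within squared distance $C\ell$ of $\hat X'$. Its error is therefore at most $\frac d2+C\ell$. This error also equals $\frac14(d+\mathbb E|X-M|^2)$, because the noise in $W$ is independent of $(X,M)$. ∎

### 2. A bound along increasing paths

We first smooth the pair. Replace $(X,Y)$ by $(X+\epsilon Z,Y+\epsilon Z')$, with independent standard Gaussians $Z,Z'$. Choose $\epsilon$ so small that
$$I(Z;X+\epsilon Z)=h(X+\epsilon Z)-h(X)\le L.$$
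This is possible because entropy is upper semicontinuous under weak convergence with convergent second moments.

Data processing preserves (7). To check (8), split $\operatorname{Var}u_1$ by conditioning on the original pair. The original (8) bounds the variance of the conditional mean. The conditional variance of $u_1$ is at most that of $u_1-u_2$, since $Z$ and $Z'$ are independent. Adding the two bounds gives (8) for the smoothed pair.

It suffices to prove Theorem 4 for this pair. Indeed, generate its centers $M_\pm$ from $X+\epsilon Z$ alone, and use $M_\pm-\epsilon Z$ as centers for $X$. The errors are unchanged, and
$$I(X;M_-,Z)\le I(X+\epsilon Z;M_-),\qquad h(X|M_+,Z)\ge h(X+\epsilon Z|M_+)-L.$$

From now on, $(X,Y)$ denotes the smoothed pair, and $Y$ is the side information. Define the *effective prior precision*
$$R(K)=A(K)^{-1}-K.$$
It is continuous, and increasing by (2). Moreover,
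$$\operatorname{Cov}(X)^{-1}\preceq R(K)\preceq\epsilon^{-2}\mathbb 1.$$
The lower bound comes from linear estimation, and the upper bound from conditioning on the unsmoothed vector.

A *path* will mean a piecewise linear path of positive definite matrices with $dK\succeq0$. Along a path, $R$ is continuous and of bounded variation. The ordinary chain rule therefore holds for the Stieltjes integrals below.

**Lemma 6.** *Along every path, $\int\operatorname{Tr}[AKA\,dR]\lesssim L$.*

*Proof.* Let $Z_1,Z_2$ be independent $\mathcal N(0,K^{-1})$ vectors. Put $Z_3=cZ_1+sZ_2$, $Z_4=-sZ_1+cZ_2$ and $W_i=X_i+Z_i$. Define
$$\hat X_i=\mathbb E[X_i|W_i],\qquad\tilde X_i=\mathbb E[X_i|W_1,W_2],\qquad\hat X=\mathbb E[X|W_1,Y],$$
$$\Delta(K)=\operatorname{Cov}(\hat X-\hat X_1)+\sum_{i=1}^4\operatorname{Cov}(\tilde X_i-\hat X_i).$$
We have
$$I(W_1;W_2)=I(X_1;W_1)+I(X_2;W_2)-I(X,Y;W_1,W_2),$$
and likewise for $I(W_3;W_4)$. Also, $I(W_1;Y)=I(X;W_1)-p(K)$. By (1), $\frac12\Delta$ is therefore the gradient of
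$$I(W_1;W_2)+I(W_3;W_4)+I(W_1;Y).$$
This function takes values in $[0,2L]$. Hence $\int\operatorname{Tr}[\Delta\,dK]\le4L$ along every path.

**Claim.** With $\tau=c^{-2}$,
$$\big(R(K)+\tau K\big)^{-1}-A(\tau K)\preceq C\Delta(\tau K).\tag{9}$$

*Proof of the claim.* Change coordinates so that $\tau K=\mathbb 1$, and take the $W_i$ at this precision. Fix a vector $v$, and write $\approx$ for equality up to a mean squared error of $C\,v^\intercal\Delta(\mathbb 1)v$. The $\tilde X_i$ obey the same linear relations as the $X_i$. Thus $\varphi_i=v\cdot\hat X_i$ satisfy
$$\varphi_3\approx c\varphi_1+s\varphi_2,\qquad\varphi_4\approx-s\varphi_1+c\varphi_2.\tag{10}$$

Given $(X,Y)$, expand in Hermite polynomials of the noise:
$$\varphi_i=b_i(X_i)+w_i(X_i)\cdot Z_i+\zeta_i,$$
where $\zeta_i$ collects the degrees two and higher. By orthogonality, (10) holds separately for each of the three parts.

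In degree one, the mean squared errors in (10) are the expectations of
$$c^2|w_3-w_1|^2+s^2|w_3-w_2|^2\quad\text{and}\quad s^2|w_4-w_1|^2+c^2|w_4-w_2|^2.$$
So $w_i\approx w_1$ for all $i$. Applying (8) to each coordinate gives $w_i\approx w$, where $w=\mathbb Ew_1$ is deterministic.

In higher degrees, $\zeta:=c\zeta_1+s\zeta_2\approx\zeta_3$. By Mehler's formula, conditioning $\zeta_3$ on $(X,Y,Z_1)$ multiplies its norm by at most $c^2$. Conditioning on $(X,Y,Z_2)$ multiplies it by at most $s^2$. Since $\zeta_1\perp\zeta_2$,
$$\mathbb E[\zeta\zeta_3]\le\sqrt{c^4+s^4}\,\|\zeta\|\,\|\zeta_3\|.$$
It follows that $\|\zeta-\zeta_3\|^2\ge2c^2s^2\|\zeta\|^2$, so $\zeta_2\approx0$.

We have shown that $\varphi_2\approx b_2(Y)+w\cdot Z_2$. Consequently,
$$v\cdot\hat X\approx\varphi_1\approx T:=\tfrac1c\big(\varphi_3-s\,b_2(Y)-s\,w\cdot Z_2\big).$$
Now $T$ is a function of $(W_1,Z_2,Y)$, and $\hat X=\mathbb E[X|W_1,Z_2,Y]$. Therefore
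$$\mathbb E(v\cdot X-T)^2\le v^\intercal\big(A(\mathbb 1)+C\Delta(\mathbb 1)\big)v.$$

Next, $V=X+Z_3/c$ and $V'=X-Z_4/s$ are independent observations at precisions $c^2\mathbb 1$ and $s^2\mathbb 1$. Since $W_3=cV+sY$ and $Z_2=cs(V-V')$, we can write $T=\Phi(V,Y)+s^2w\cdot V'$. By (2), the same error is at least
$$v^\intercal\big(A(c^2\mathbb 1)^{-1}+s^2\mathbb 1\big)^{-1}v=v^\intercal\big(R(K)+\tau K\big)^{-1}v.$$
This proves the claim.

To finish the proof, consider
$$\xi(K)=\tfrac12\log\frac{\det(R+\tau K)}{\det(R+K)}-p(\tau K)+p(K),\qquad R=R(K).$$
It is nonnegative by (3), and tends to zero as $K\to0$. By (1),
$$2\,d\xi=\operatorname{Tr}\Big[\big((R+\tau K)^{-1}-A(\tau K)\big)\,d(\tau K)\Big]-\operatorname{Tr}\Big[\big((R+K)^{-1}-(R+\tau K)^{-1}\big)\,dR\Big].$$
Extend the path backwards to $0$ along a ray, and integrate. The first term contributes at most $CL$ by (9). Simultaneous diagonalization of $R$ and $K$ by congruence shows that
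$$(R+K)^{-1}-(R+\tau K)^{-1}\succeq s^2AKA.$$
The lemma follows. ∎

### 3. Proof of Theorem 4

The matrices $K_\pm$ will be the extreme fixed points of $R$.

**The coarse scale.** Let $K_1=\operatorname{Cov}(X)^{-1}$ and $K_{j+1}=R(K_j)$. This sequence increases to a fixed point $K_-$. Along the path through $0,K_1,K_2,\dots$, monotonicity of $R$ gives $K\preceq R(K)$. Simultaneous diagonalization then gives $R^{-1}-A\preceq2AKA$.

The function $\xi_-=p-\frac12\log\det(\mathbb 1+R^{-1}K)$ tends to zero as $K\to0$, and
$$d\xi_-=\tfrac12\operatorname{Tr}[(R^{-1}-A)\,dR].$$
Lemma 6 and continuity yield $p(K_-)\le\frac d2\log2+CL$.

Use coordinates in which $K_-=\mathbb 1$, and put $R_t=R(t\mathbb 1)\succeq\mathbb 1$. For $t\in[1,2]$,
$$\frac d{1+t}-\operatorname{Tr}A(t\mathbb 1)\le\frac d2-\operatorname{Tr}(R_t+\mathbb 1)^{-1}=\int_1^t\operatorname{Tr}[(R+\mathbb 1)^{-2}dR]\lesssim L.$$
The last step uses $(R+\mathbb 1)^{-2}\preceq2AKA$ on this segment. Lemma 5 now provides $M_-$ with
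$$\mathbb E|X-M_-|_{K_-}^2\le d+CL,\qquad I(X;M_-|Y)\lesssim L.$$
Since $I(X;Y)\le L$, we also have $I(X;M_-)\lesssim L$.

**The fine scale.** Iterating $R$ from $\epsilon^{-2}\mathbb 1$ gives a sequence that decreases to a fixed point $K_+\succeq K_-$. Traverse it backwards, and continue along $t\mathbb 1$ as $t\to\infty$. On this path $R(K)\preceq K$, so $A\preceq2AKA$.

The function $\xi_+=h_G(A)-h(X|W_K,Y)$ satisfies $d\xi_+=-\frac12\operatorname{Tr}[A\,dR]$. It tends to zero at infinity, because conditioning on the unsmoothed vector gives $h(X|W_{t\mathbb 1},Y)\ge h_G((\epsilon^{-2}+t)^{-1}\mathbb 1)$. Hence Lemma 6 implies
$$h(X|W_{K_+},Y)\ge h_G\big((2K_+)^{-1}\big)-CL.\tag{11}$$

**Comparing the scales.** On the segment from $K_-$ to $K_+$, both $K$ and $R$ are at most $K_+$. The function $\operatorname{Tr}[RA]$ equals $d/2$ at both ends, and
$$d\operatorname{Tr}[RA]=\operatorname{Tr}[AKA\,dR]-\operatorname{Tr}[ARA\,dK].$$
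So both terms on the right have integral at most $CL$.

The matrix $H=(R^{-1}+K^{-1})^{-1}$ moves from $K_-/2$ to $K_+/2$, and
$$dH=KA\,dR\,AK+RA\,dK\,AR.$$
Since $KK_+^{-1}K\preceq K$ and $RK_+^{-1}R\preceq R$,
$$\operatorname{Tr}[K_+^{-1}dH]\le\operatorname{Tr}[AKA\,dR]+\operatorname{Tr}[ARA\,dK].$$
Integrating, we find that $\Lambda=K_+-K_-$ satisfies $\operatorname{Tr}[K_+^{-1}\Lambda]\lesssim L$.

**The fine center.** Let $V=\Lambda X+\mathcal N(0,\Lambda)$, which is an observation at the possibly singular precision $\Lambda$. Put $M_+=K_+^{-1}(K_-M_-+V)$. Then
$$\mathbb E|X-M_+|^2_{K_+}\le\mathbb E|X-M_-|^2_{K_-}+\operatorname{Tr}[K_+^{-1}\Lambda]\le d+CL.$$

On the segment from $\Lambda$ to $K_+$ we have $A\succeq(K_++K)^{-1}$. Integrating (1) and using (11) gives
$$h(X|V,Y)\ge h_G\big((K_++\Lambda)^{-1}\big)-CL\ge h_G(K_+^{-1})-CL.$$
Further conditioning on $M_-$ lowers this entropy by at most $I(X;M_-|Y)\lesssim L$. Since $M_+$ is a function of $(V,M_-)$, the proof is complete. ∎

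## APPENDIX C: PROOF OF THE INVERSE THEOREM

Put $L=\log(1/\gamma)$. Both the hypothesis and the conclusion of Theorem 1 are stable under small perturbations in norm, at the cost of changing $C$. We may therefore assume that $\psi$ and $\psi'$ have finite Fock expansions.

### 1. From purity to random vectors

**Lemma 7.** *There is a pair $(X,Y)$ in $\mathbb R^{2n}\times\mathbb R^{2n}$ that satisfies the hypotheses of Theorem 4 with $8L$ in place of $L$, and*
$$h(X)-n\log2\pi+\mathbb E\log|\chi_\sigma(X)|^2\ge-9L.\tag{12}$$

*Proof.* The largest eigenvalue of $\sigma$ is at least $\gamma$. Let $\alpha$ be the corresponding Schmidt vector of the second output. Then $\sigma\otimes\alpha$ has expectation at least $\gamma^2$ in the joint output state. Consider the probability densities
$$f(x,y)=\frac{|\chi_\sigma(x)\chi_\alpha(y)|^2}{(2\pi)^{2n}\operatorname{Tr}\sigma^2},\qquad f'(x,y)=\frac{|\chi_\psi(cx+sy)\chi_{\psi'}(-sx+cy)|^2}{(2\pi)^{2n}}.$$
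Parseval's identity gives $\int\sqrt{ff'}\ge\gamma^2$. The law $\mu_0\propto\sqrt{ff'}$ thus satisfies
$$D(\mu_0\|f)+D(\mu_0\|f')=-2\log\int\sqrt{ff'}\le4L.$$

The density $f$ is a product in $(X_1,X_2)$, and $f'$ is a product in $(X_3,X_4)$. Hence the functional
$$\mathcal F(\mu)=I_\mu(X_1;X_2)+I_\mu(X_3;X_4)+D(\mu\|f)$$
is at most $8L$ at $\mu_0$. It is weakly lower semicontinuous with tight sublevel sets, so it has a minimizer $\mu$.

Let $(X,Y)\sim\mu$. Then (7) holds with $8L$. The second moments are finite because $f$ has Gaussian tails. Passing to the first marginal in $D(\mu\|f)\le8L$, and using $\operatorname{Tr}\sigma^2\ge\gamma$, gives (12). Since $|\chi_\sigma|\le1$, this also shows that $h(X)$ is finite.

It remains to prove (8). Let $u(X,Y)$ be bounded with mean zero. Choose a fair sign $B$, and draw $(X,Y)$ from $(1+tBu)\mu$ for small $t$. By minimality and the chain rule,
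$$0\le\mathbb E_B\,\mathcal F\big((1+tBu)\mu\big)-\mathcal F(\mu)=3I(B;X,Y)-\sum_{i=1}^4I(B;X_i).$$
At order $t^2$, this reads $\sum_i\|\mathbb E[u|X_i]\|^2\le3\|u\|^2$. Equivalently,
$$\|u\|^2\le\sum_{i=1}^4\big\|u-\mathbb E[u|X_i]\big\|^2.$$
The inequality extends to all mean-zero $u\in L^2(\mu)$. Taking $u=u_1(X_1)-\mathbb Eu_1$ gives (8). ∎

### 2. Returning to the quantum state

On two copies of a system, let $\hat N_i^-$ count the photons in the $i$th difference mode $(a_i\otimes\mathbb 1-\mathbb 1\otimes a_i)/\sqrt2$.

**Lemma 8.** *After a Gaussian unitary is applied to $\psi$, there is $r\lesssim L$ such that*
$$\big\langle2^{-\sum_{i>r}\hat N_i^-}\big\rangle_{\psi^{\otimes2}}\ge\gamma^C.$$

*Proof.* For one mode and $\kappa>0$, the characteristic function of a thermal operator gives
$$\int e^{-\kappa|x|^2/2}D_{\sqrt2x}\,d\bar x=\frac1{\kappa+1}\Big(\frac{\kappa-1}{\kappa+1}\Big)^{\hat N}.$$
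The function $|\chi_\psi(x)|^2$ is the expectation of $D_{\sqrt2x}$ on the difference modes of $\psi^{\otimes2}$. Its symplectic Fourier transform is $\operatorname{Tr}[\psi D_y\psi D_y^\dagger]\ge0$. Its integral against a Gaussian is therefore largest when the Gaussian is centered.

Let $K\succ0$ have symplectic eigenvalues $\kappa_i$. Williamson's theorem now gives, for every $u\in\mathbb R^{2n}$,
$$\int|\chi_\psi(cx)|^2e^{-s^2|x-u|_K^2/2}\,d\bar x\le\frac{T_K}{\prod_i(c^2+s^2\kappa_i)},\tag{13}$$
where
$$T_K=\Big\langle\prod_i\Big|\frac{s^2\kappa_i-c^2}{s^2\kappa_i+c^2}\Big|^{\hat N_i^-}\Big\rangle\le1.$$
The expectation is taken in two copies of $\psi$, after the symplectic unitary that brings $K$ to normal form. The same bound holds for $\psi'$, with $c$ and $s$ exchanged and $T_K$ replaced by $1$.

Take $X$ from Lemma 7, and suppose that $\mathbb E|X-M|_K^2\le2n+CL$. Apply (6) to both bounds, conditionally on $M$ and with $u=M$. Add the results and use (12). With $\bar h=h-n\log(2\pi e)$, we obtain
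$$2\bar h(X|M)-\bar h(X)+\sum_ig(\kappa_i)\le\log T_K+CL,\tag{14}$$
where
$$g(\kappa)=\log\big[(c^2+s^2\kappa)(s^2+c^2\kappa)\big].$$

Now apply Theorem 4, and let $\kappa_i^\pm$ be the symplectic eigenvalues of $K_\pm$. We have
$$\bar h(X|M_-)\ge\bar h(X)-CL,\qquad\bar h(X|M_+)\ge-\sum_i\log\kappa_i^+-CL.$$
Add the two instances of (14). The unknown $\bar h(X)$ cancels, and $g(\kappa)-2\log\kappa=g(1/\kappa)$. Thus
$$\sum_ig(\kappa_i^-)+\sum_ig(1/\kappa_i^+)+\log(1/T_{K_-})\lesssim L.\tag{15}$$

The function $g$ is increasing and at least $\log(c^2s^2)$. Inequality (15) remains true for the truncation
$$\tilde g=\min\{g,\;1-\log(c^2s^2)\},$$
which is bounded, monotone, and Lipschitz in $\log\kappa$.

We claim that replacing $\kappa_i^+$ by $\kappa_i^-$ changes $\sum_i\tilde g(1/\kappa_i^+)$ by at most $CL$. Diagonalize $K_-$ relative to $K_+$, and raise every relative eigenvalue below $1/2$ to $1$. This produces $K_-\preceq K_0\preceq K_+$. The trace bound in Theorem 4 gives
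$$\operatorname{rank}(K_0-K_-)\lesssim L,\qquad\log\det K_+-\log\det K_0\lesssim L.$$
From $K_-$ to $K_0$, the counting function of the symplectic eigenvalues changes by at most $CL$. From $K_0$ to $K_+$, their logarithms all increase, by at most $CL$ in total. These two facts prove the claim.

Finally,
$$\tilde g(\kappa)+\tilde g(1/\kappa)\ge\min\Big\{1,\;2\log\big(1+c^2s^2(\kappa+\kappa^{-1}-2)\big)\Big\}\ge0.$$
So (15) implies that $T_{K_-}\ge\gamma^C$, and that at most $r\lesssim L$ of the $\kappa_i^-$ lie outside $[1/2,2]$. Put these modes first.

For $i>r$, the bases in $T_{K_-}$ are at most some $t<1$ that depends only on $\theta$. Hence $\langle t^{\sum_{i>r}\hat N_i^-}\rangle\ge\gamma^C$. Choose an integer $j$ with $t^j\le1/2$. Jensen's inequality for the $j$th power finishes the proof. ∎

### 3. From two copies to one

**Lemma 9.** *Let $\rho$ be a possibly mixed state on $n$ modes, and let $\ell\ge1$. If $\langle2^{-\sum_i\hat N_i^-}\rangle_{\rho^{\otimes2}}\ge e^{-\ell}$, then some displacement of $\rho$ has $\langle2^{-\hat N}\rangle\ge e^{-C\ell}$.*

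*Proof.* Let $\rho'$ be the result of sending $\rho$ through a pure-loss channel of transmissivity $1/2$. Loss commutes with beam splitters. The hypothesis therefore says that the difference modes of $\rho'^{\otimes2}$ are empty with probability at least $e^{-\ell}$.

It suffices to find a displacement of $\rho'$ with $\langle(2/3)^{\hat N}\rangle\ge e^{-C\ell}$. This expectation equals $\langle(5/6)^{\hat N}\rangle$ in a displacement of $\rho$, and $\langle2^{-\hat N}\rangle\ge\langle(5/6)^{\hat N}\rangle^4$.

By approximation in trace norm, we may assume that $\rho'$ has a finite Fock expansion and dominates a positive multiple of the vacuum. Its Husimi function
$$Q(x)=\langle0|D_x^\dagger\rho'D_x|0\rangle$$
is then strictly positive. It equals $e^{-|x|^2/2}$ times a sum of squared moduli of holomorphic polynomials. Hence the Laplacian of $\log Q$ is at least $-2n$.

For $\lambda\in[1,2]$, let $X_\lambda$ have density proportional to $Q(x/\sqrt\lambda)^\lambda$, and set
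$$z(\lambda)=\int Q(x/\sqrt\lambda)^\lambda\,d\bar x.$$
Then $z(1)=1$, and $z(2)\ge e^{-\ell}$ is the vacuum probability above. Integration by parts gives $J(X_\lambda)\le2n$, so $\bar h(X_\lambda)\ge0$ by (4). Direct calculation gives
$$\bar h(X_\lambda)=\log z(\lambda)-n-\lambda\,\mathbb E\log Q(X_\lambda/\sqrt\lambda),\qquad\frac d{d\lambda}\frac{\log z(\lambda)}\lambda=-\frac{\bar h(X_\lambda)}{\lambda^2}.$$
Integrating over $[1,2]$, we find $\lambda\in[3/2,2]$ with $\bar h(X_\lambda)\le3\ell$ and $\log z(\lambda)\ge-\ell$.

We check Lemma 5 for $X_\lambda$, with $d=2n$ and no side information. The van Trees inequality gives $a(t)\ge d/(1+t)$. Given an observation at precision $\mathbb 1$, the posterior has mean Fisher information $J(X_\lambda)+d\le2d$. So (4) with $u=1/2$ gives $p(1)\le\frac d2\log2+3\ell$.

Let $M$ be the resulting center. Applying (6) given $M$ yields
$$\begin{aligned}
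&\mathbb E\log\int Q(x/\sqrt\lambda)\,e^{-(1-1/\lambda)|x-M|^2/2}\,d\bar x\\
&\qquad\ge n+\bar h(X_\lambda)+\frac{\log z(\lambda)-n-\bar h(X_\lambda)}\lambda-\Big(1-\frac1\lambda\Big)n-C\ell\;\ge\;-C\ell.
\end{aligned}$$
For one mode, the coherent states satisfy
$$\lambda\int e^{-(\lambda-1)|\alpha|^2}|\alpha\rangle\langle\alpha|\,\frac{d^2\alpha}\pi=\lambda^{-\hat N}.$$
The integral over $x$ is therefore the expectation of $\lambda^{-\hat N}\preceq(2/3)^{\hat N}$ in a displacement of $\rho'$. Some value of $M$ gives the required bound. ∎

*Proof of Theorem 1.* Take the unitary and the integer $r$ from Lemma 8. If $r=n$, there is nothing to prove. Otherwise, apply Lemma 9 to the reduced state on the modes $r+1,\dots,n$.

After a displacement, the photon number $\hat N_{>r}$ of these modes satisfies $\langle2^{-\hat N_{>r}}\rangle\ge\gamma^C$. For a suitable $m\lesssim L$,
$$\Pr[\hat N_{>r}\le m]\ge\gamma^C-2^{-m}\ge\gamma^C/2.$$
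Project onto this event, normalize, and undo the Gaussian unitaries to obtain $\phi$. ∎

## APPENDIX D: GAUSSIAN OVERLAP AND OPTIMALITY

### 1. Proof of Theorem 2

For Gaussian $\phi$, the state $U_\theta|\phi\rangle^{\otimes2}$ is a product. So $\sigma$ has an eigenvalue of at least $|\langle\phi|\psi\rangle|^4$, which proves the first inequality.

For the converse, Theorem 1 provides a Gaussian unitary $G$ and integers $r,m\lesssim L$, with $r\le n$. The projector $\Pi$ onto $\hat N_{>r}\le m$ satisfies $\|\Pi G^\dagger|\psi\rangle\|\ge w$, where $w=\gamma^C$. Put $\eta=w^2/(4nE)$. Since $(1-e^{-x})^2\le x$ for $x\ge0$, we have
$$\big\|\Pi G^\dagger e^{-\eta\hat N}|\psi\rangle\big\|\ge w/2.$$

**The last $n-r$ modes.** Average $|\alpha\rangle\langle\alpha|$ over unit vectors $\alpha\in\mathbb C^{n-r}$. On the $j$-photon sector, the result is the scalar
$$\frac{e^{-1}}{(n-r)(n-r+1)\cdots(n-r+j-1)}.$$
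The average thus dominates $e^{-1}(n+m)^{-m}\Pi$. For some $\alpha$, the contraction
$$B=(\mathbb 1\otimes\langle\alpha|)\,G^\dagger e^{-\eta\hat N}:\mathcal H_n\to\mathcal H_r$$
consequently satisfies $\|B|\psi\rangle\|\ge w':=\frac w4(n+m)^{-m/2}$. If $r=n$, omit $\langle\alpha|$.

**The first $r$ modes.** The operator $G^\dagger e^{-2\eta\hat N}G$ is proportional to a Gaussian state with covariance matrix $\nu V$. Here $\nu=\coth\eta$, and $V$ is the covariance matrix of a pure Gaussian state. By the Gaussian conditioning formula [21], $BB^\dagger$ is proportional to a Gaussian state with covariance matrix
$$\nu\big(V_{11}-V_{12}(V_{22}+\nu^{-1}\mathbb 1)^{-1}V_{21}\big)\preceq\nu\big(V_{11}-V_{12}(V_{22}+\mathbb 1)^{-1}V_{21}\big).$$
The last bracket belongs to a pure Gaussian state, so all symplectic eigenvalues of the left side are at most $\nu$. Since $\|B\|\le1$, composing $B$ with a Gaussian unitary on $\mathcal H_r$ gives $BB^\dagger\preceq e^{-2\eta\hat N}$.

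Let $k=\lceil\eta^{-1}\log(2/w')\rceil$. The component of $B|\psi\rangle$ with more than $k$ photons has norm at most $w'/2$. The thermal state with $k$ photons per mode is a mixture of coherent states, and it dominates $e^{-1}(1+k)^{-r}$ times the projector onto $\hat N\le k$. Hence some coherent state $\beta$ satisfies
$$|\langle\beta|B|\psi\rangle|\ge\tfrac12w'(1+k)^{-r/2}.$$

The vector $B^\dagger|\beta\rangle$ is Gaussian and has norm at most one, so this is a lower bound on $F_{\mathcal G}(\psi)$. Finally, $r,m\lesssim L$, and both $n+m$ and $1+k$ are at most $(2nE/\gamma)^C$. ∎

### 2. Proof of Proposition 3

**Photons are necessary.** Let $|\psi\rangle=f(a^\dagger)|0\rangle$ be any $k$-photon state. Projecting the second output of the balanced beam splitter onto the vacuum leaves $\pm2^{-k}f(a^\dagger)^2|0\rangle$. Normal ordering gives $f(a^\dagger)^\dagger f(a^\dagger)\succeq\mathbb 1$, which is Bombieri's inequality [22]. Thus $\sigma$ has an eigenvalue of at least $4^{-k}$, and its purity is at least $16^{-k}$.

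We choose $\psi$ at random and use the moment method of [23]. It suffices to consider states $G|\phi\rangle\in\mathcal G_{r,m}$ for which $\phi$ has a finite Fock expansion. In the Bargmann representation, $G|0\rangle$ is proportional to $e^{S(z)}$, where $S$ is quadratic and $S(0)=0$. On a polynomial prefactor of $e^S$, each $Ga_i^\dagger G^\dagger$ acts as multiplication by an affine form plus a directional derivative. Hence $G|\phi\rangle$ is represented by
$$e^{S(z)}\sum_{j\in\mathbb N^r}f_j(z)\,l_1(z)^{j_1}\cdots l_r(z)^{j_r},$$
with linear forms $l_i$ and $\deg f_j\le m$.

Only terms with $|j|\le k$ contribute to the $k$-photon component. That component is therefore a polynomial of degree at most $k+1$ in $t=O_{k,r}(n^{\max(m,2)})$ complex parameters. The $t$th tensor powers of all such components span a space of dimension at most
$$\binom{(k+2)t}{t}\le\big(e(k+2)\big)^t.$$

The $k$-photon sector has dimension $d_k\ge n^k/k!$, and its $t$th symmetric power has dimension at least $(d_k/t)^t$. For Haar-random $\psi$, the expected squared norm of the projection of $|\psi\rangle^{\otimes t}$ onto the span is thus at most $(e(k+2)t/d_k)^t$. For some $\psi$, all squared overlaps with $\mathcal G_{r,m}$ are consequently at most $e(k+2)t/d_k$.

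**Modes are necessary.** We use a comb state of Gottesman–Kitaev–Preskill type [24]. Fix a smooth $\varphi\ge0$ supported in $[0,1]$, with $\|\varphi\|_2=1$ and $\varphi\ge1$ on $[1/4,3/4]$. Set
$$f_q(x)=\sum_{j=1}^q\varphi\big(q(x-j)\big),\qquad\psi_q=f_q^{\otimes k}.$$
This state is normalized and has energy $O(q^2)$ per mode.

Consider the points $(x,y)$ with
$$x+y\in a+\tfrac1q\big[\tfrac34,\tfrac54\big],\qquad x-y\in b+\tfrac1q\big[-\tfrac14,\tfrac14\big],$$
where $a,b$ are even integers with $|a-q|,|b|\le q/4$. In the output coordinates, these points form a product set whose measure is bounded below. On this set, $f_q(x)f_q(y)\ge1$. Its normalized indicator is therefore a product state with constant overlap with the output. Purity is multiplicative over modes, so $P_{\pi/4}(\psi_q,\psi_q)\ge e^{-Ck}$.

Let $g$ be the modulus of a one-mode Gaussian wavefunction, so that $\|g\|_1\|g\|_\infty=\sqrt2$. Hölder's inequality and unimodality give, respectively,
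$$\int gf_q\le C\min\{\|g\|_1,\|g\|_\infty\},\qquad\int gf_q\le\frac{\|g\|_1+\|g\|_\infty}q.$$
Multiplying these bounds gives $(\int gf_q)^2\le C/q$. The modulus of a $k$-mode Gaussian wavefunction is a product of conditional one-mode Gaussian amplitudes. Integrating one variable at a time yields $F_{\mathcal G}(\psi_q)^2\le(C/q)^k$.

Finally, let $\phi\in\mathcal G_{k-1,m}$. It has two canonically conjugate affine quadratures, each with second moment at most $2m+1$. One of them, $\hat y$, has a coefficient vector of norm at least one.

As $q\to\infty$, the state $\psi_q$ becomes invariant in norm under each shift $x_j\mapsto x_j+1$ and each shift $p_j\mapsto p_j+2\pi$. One of these shifts moves $\hat y$ by at least $(2k)^{-1/2}$. So for each fixed $T$, the probability that $|\hat y|\le T$ in $\psi_q$ tends to zero, uniformly in $\hat y$. Since
$$|\langle\phi|\psi_q\rangle|\le\Pr\nolimits_{\psi_q}\big[|\hat y|\le T\big]^{1/2}+\frac{\sqrt{2m+1}}T,$$
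letting $q\to\infty$ and then $T\to\infty$ completes the proof. ∎
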